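# Achieving the Optimal Exponent in Average-Reward Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Xie, Chen and Wang showed that an average-reward restless bandit with $N$ arms can be controlled to within $O(e^{-CN})$ of its LP relaxation, for some $C>0$, if it is aperiodic unichain, non-degenerate and locally stable. We determine the best possible $C$ and attain it. Under the last two assumptions alone, a *guarded index policy* comes within $O(e^{-I^*N})$ of the relaxation, where $I^*$ is the value of an explicit entropy minimization problem. If the LP solution is unique, no policy achieves a larger exponent. The exponent of the earlier two-set policy can be an arbitrarily small fraction of $I^*$. For generic instances satisfying the assumptions, we show that the relaxation exceeds the optimal reward by $(c^*+O(1/N))N^{-3/2}e^{-I^*N}$, with $c^*$ explicit. On these instances the gap between our policy and the true optimum has an exponent strictly larger than $I^*$.

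## 1 Introduction

A restless bandit [18] consists of $N$ two-action Markov decision processes, called arms, of which a fixed fraction must be activated at every step. We consider identical arms and the long-run average reward per arm. The standard benchmark is the value $R^{\rm rel}$ of a linear programming (LP) relaxation, which bounds the optimal reward $R_N^*$ from above.

Gast, Gaujal and Yan [6, 7] discovered that priority policies can come within $O(e^{-CN})$ of $R^{\rm rel}$. They assume non-degeneracy and a uniform global attractor property (UGAP). Hong, Xie, Chen and Wang [13, Theorem 1] obtained the same order with their two-set policy, replacing UGAP by local stability.

In these results, $C$ is whatever constant the concentration inequalities produce. The problem of finding the true exponent is raised in [6, Remark 3.4 of the arXiv version], where it is described as demanding and perhaps impossible. Moreover, $R^{\rm rel}-R_N^*$ is itself exponentially small, so these bounds do not separate the loss of the policy from the slack of the relaxation. This leaves two questions. What is the best exponent that any policy can achieve against $R^{\rm rel}$? Can a simple policy be closer to $R_N^*$ than this benchmark can certify?

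### Our contributions

We answer both questions with one policy. It follows the LP index until the predicted trajectory leaves the region where the LP actions are feasible, and only then calls a recovery routine. The work needed to compute its activation counts does not grow with $N$.

**Theorem (informal version of Theorems 1 and 2).** *Under non-degeneracy and local stability, the guarded index policy $\pi$ satisfies*
$$R^{\rm rel}-R(\pi)=O(e^{-I^*N}).$$
*If the LP solution is unique, no policy achieves a larger exponent.*

This strengthens [13, Theorem 1] on every instance it covers. The aperiodic-unichain assumption turns out to follow from the other two. A new policy is needed: Proposition 1 gives instances with $I^*=\frac12\log\frac43$ on which the exponent of the two-set policy is arbitrarily small.

**Theorem (informal version of Theorems 3 and 4).** *Suppose also that all transition probabilities are positive and the LP indices are distinct. Then, for an explicit $c^*>0$ and some $J>I^*$,*
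$$R^{\rm rel}-R_N^*=\big(c^*+O(1/N)\big)N^{-3/2}e^{-I^*N},\qquad R_N^*-R(\pi)=O(e^{-JN}).$$

Thus all but an exponentially small fraction of $R^{\rm rel}-R(\pi)$ is slack in the relaxation. The second bound cannot be obtained through the usual inequality $R_N^*\le R^{\rm rel}$. We prove it by showing that the index action solves the $N$-armed Bellman equation exactly, on a region that includes the typical states where a loss is unavoidable.

### Other related work

Asymptotic optimality under a global attractor goes back to [17]. Policies that avoid this assumption appear in [11, 12, 20], and our recovery routine is adapted from them. Model predictive control achieves an exponential term plus a planning error [8]. The two-set approach has been extended to learning [19] and, with an $O(1/N)$ gap, to weakly coupled MDPs [14]. For degenerate finite-horizon problems, [21] compares a policy directly with the true optimum. To our knowledge, the exponent has not been identified before.

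Our exponent is a quasipotential in the sense of Freidlin and Wentzell [5]; see [15] for discrete time. We also use a conditioning argument of Csiszár [3] and the tilting method of Bahadur and Rao [2].

### Paper organization

Section 2 sets up the problem, Section 3 defines the policy, and Section 4 states the results. Sections 5–8 prove Theorems 1–4 in order. Appendix A contains the comparison with the two-set policy.

## 2 Problem setup

Each arm has a finite state space $\mathbb S$ of size $d$, actions $\{0,1\}$, transition kernel $P$ and reward $r$. At each step exactly $\alpha N$ arms take action 1, where $\alpha\in(0,1)$ and $\alpha N$ is an integer. Given the actions, the arms move independently. Policies may be randomized and history-dependent.

Let $X_t(s)$ be the fraction of arms in state $s$, and $Y_t(s,a)$ the fraction in state $s$ taking action $a$. Define
$$R(\pi)=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\langle r,Y_t\rangle,\qquad R_N^*=\sup_\pi R(\pi).$$
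We suppress the initial states, since all bounds are uniform in them.

**Additional notation.** Distributions are row vectors with the $L_1$ norm, and functions on $\mathbb S$ are column vectors with the $L_\infty$ norm. We write $\Delta$ for the simplex on $\mathbb S$, $e_s$ for a point mass, $\mathbf 1$ for the all-one column, and $\mathrm{sp}(\theta)=\max\theta-\min\theta$. Put $P_{s,a}=P(s,a,\cdot)$, $yP=\sum_{s,a}y(s,a)P_{s,a}$ and $(y\otimes P)(s,a,s')=y(s,a)P(s,a,s')$. Relative entropy is denoted by KL. Constants $C,c>0$ do not depend on $N$ and may change between lines. Throughout, $N$ is sufficiently large.

Let $\mathcal F_t$ be the history through the actions at time $t$. A variance bound and Hoeffding's inequality show that the noise $\xi_t=X_{t+1}-Y_tP$ satisfies
$$\mathbb E[\|\xi_t\|\mid\mathcal F_t]\le\sqrt{d/N},\qquad \mathbb P[\|\xi_t\|>\zeta\mid\mathcal F_t]\le 2d\,e^{-2N\zeta^2/d^2}.\tag{1}$$

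## 3 Guarded index policy

### 3.1 LP relaxation

The value $R^{\rm rel}$ is the maximum of $\langle r,y\rangle$ over distributions $y$ on state-action pairs with $\sum_sy(s,1)=\alpha$ and $yP=y(\cdot,0)+y(\cdot,1)$. Fix an optimal solution $y^*$, with support $\Gamma$ and state marginal $\mu$. Let $S^\emptyset=\{s:\mu(s)=0\}$.

Define activation probabilities $\bar\pi(s)=y^*(s,1)/\mu(s)$, with $\bar\pi=1/2$ on $S^\emptyset$. The induced transition matrix $P_{\bar\pi}$ satisfies $\mu P_{\bar\pi}=\mu$. The following are Assumptions 2 and 3 of [13], and **they are in force throughout the paper**.

**Assumption 1 (Non-degeneracy).** Exactly one state $\tilde s$ has $y^*(\tilde s,0)>0$ and $y^*(\tilde s,1)>0$.

**Assumption 2 (Local stability).** The matrix $\Phi=P_{\bar\pi}-(\bar\pi-\alpha\mathbf 1)(P_{\tilde s,1}-P_{\tilde s,0})-\mathbf 1\mu$ has spectral radius less than 1.

**Lemma 1.** *$P_{\bar\pi}$ is an aperiodic unichain, that is, $P_{\bar\pi}^k\to\mathbf 1\mu$.*

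*Proof.* Suppose $P_{\bar\pi}v=\zeta v$ with $|\zeta|=1$ and $\mu v=0$. Then Jensen's inequality $\mu|P_{\bar\pi}v|^2\le\mu P_{\bar\pi}|v|^2$ is an equality. Hence $v$ is constant on the support of $P_{\bar\pi}(\tilde s,\cdot)$, which contains the supports of $P_{\tilde s,0}$ and $P_{\tilde s,1}$. It follows that $\Phi v=\zeta v$, so $v=0$.

The condition $\mu v=0$ is automatic when $\zeta\ne1$, and can be arranged by subtracting a constant when $\zeta=1$. So the only eigenvectors with $|\zeta|=1$ are the constants. The eigenvalue 1 has no nontrivial Jordan block because the powers of $P_{\bar\pi}$ are bounded. ∎

By LP duality, there are $\nu\in\mathbb R$ and $f\in\mathbb R^{\mathbb S}$ such that
$$\delta(s,a)=R^{\rm rel}-r(s,a)+\nu(a-\alpha)+f(s)-P_{s,a}f$$
is nonnegative and vanishes on $\Gamma$. If $y^*$ is unique, strict complementarity [10] lets us take $\delta>0$ outside $\Gamma$. The budget constraint cancels the $\nu$ term and the $f$ terms telescope. Thus, as in [8, 13], every policy satisfies
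$$R^{\rm rel}-R(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\langle\delta,Y_t\rangle.\tag{2}$$
We call $\langle\delta,Y_t\rangle$ the *loss* at step $t$. The *LP index* [7], also called the Lagrangian index [1], is $\iota(s)=\delta(s,0)-\delta(s,1)$.

### 3.2 Subroutine 1: LP index

For $s\notin S^\emptyset\cup\{\tilde s\}$, let $a_s$ be the action with $(s,a_s)\in\Gamma$. For $s\in S^\emptyset$, let $a_s$ be the first action on a shortest positive-probability route out of $S^\emptyset$; such a route exists by Lemma 1. Set $a_{\tilde s}=0$.

Let $S^+$ and $S^-$ consist of the states $s\ne\tilde s$ with $a_s=1$ and $a_s=0$, respectively, and let $\ell_\pm$ be their indicator columns. With $b_+=\alpha$ and $b_-=1-\alpha$, define
$$K=\{x\in\Delta:\ x\ell_+\le b_+,\ x\ell_-\le b_-\}.$$
Both inequalities are strict at $\mu$, by Assumption 1.

The subroutine spends the budget first on $S^+$, then on $\tilde s$, then on $S^-$. Within $S^+$ and $S^-$ it follows decreasing LP index. Ties between states or arms are broken in a fixed order. Denote the resulting state-action distribution by $y(x)$, and put $\phi(x)=y(x)P$. Both maps are Lipschitz, and $y(\mu)=y^*$.

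On $K$ the map $y(\cdot)$ is linear. Indeed, for any function $\psi$ and $x\in K$,
$$\langle\psi,y(x)\rangle=\sum_sx(s)\big[\psi(s,a_s)-(a_s-\alpha)(\psi(\tilde s,1)-\psi(\tilde s,0))\big].\tag{3}$$
Hence $\phi(x)=x\Psi$ on $K$, where $\Psi$ has rows $P_{s,a_s}-(a_s-\alpha)(P_{\tilde s,1}-P_{\tilde s,0})$. We have $\mu\Psi=\mu$ and $\Psi\mathbf 1=\mathbf 1$. Moreover, for some $\rho<1$,
$$\|v\Psi^k\|\le C\rho^k\|v\|\qquad\text{whenever }v\mathbf 1=0.\tag{4}$$
To see this, let $H$ be the space of zero-sum rows that vanish on $S^\emptyset$. It is $\Psi$-invariant, and $\Psi$ agrees with $\Phi$ on it. On zero-sum rows modulo $H$, $\Psi$ acts as $(P(s,a_s,s'))_{s,s'\in S^\emptyset}$. This matrix has spectral radius less than 1 by the choice of $a_s$.

### 3.3 Subroutine 2: Recovery

This subroutine is a version of the align-and-steer control of [11, 20]. Let $\beta=\min(\alpha,1-\alpha)$, $m(x)=\min_{s\notin S^\emptyset}x(s)/\mu(s)$ and $u=x-m(x)\mu\ge0$. In state $s$, activate the mass
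$$m(x)y^*(s,1)+u(s)\Big(\beta\bar\pi(s)+\alpha-\beta\frac{u\bar\pi}{\|u\|}\Big),$$
where the second term is zero if $u=0$.

These masses sum to $\alpha$. The bracket lies between $\beta\bar\pi(s)$ and $1-\beta(1-\bar\pi(s))$, so the allocation is feasible. Its mean transition map $\phi_{\rm rec}$ is continuous. In the $N$-armed system, we round each count up or down by a fixed rule that preserves the total.

**Lemma 2.** *The iterates of $\phi_{\rm rec}$ converge to $\mu$ uniformly on $\Delta$.*

*Proof.* For $0\le m\le m(x)$, the bounds on the bracket give
$$\phi_{\rm rec}(x)-m\mu\ \ge\ (m(x)-m)\mu+\beta uP_{\bar\pi}\ \ge\ \beta(x-m\mu)P_{\bar\pi}\ \ge\ 0.$$
So $m(\cdot)$ never decreases, and the inequality can be iterated. By Lemma 1, for some $k$ every row of $P_{\bar\pi}^k$ dominates $\mu/2$. Therefore $1-m(\phi_{\rm rec}^k(x))\le(1-\beta^k/2)(1-m(x))$. Finally, $\|x-\mu\|\le2(1-m(x))$. ∎

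### 3.4 Constructing the guarded index policy

For $x\mathbf 1=1$, define
$$g_0(x)=\max_{j\in\{+,-\}}\frac{(x-\mu)\ell_j}{b_j-\mu\ell_j},\qquad g(x)=\sup_{k\ge0}g_0(x\Psi^k).$$
For $x\in\Delta$, let $\gamma(x)=g(\phi(x))$. Then $K=\{x\in\Delta:g_0(x)\le1\}$. The set where $g\le1$ consists of the points whose mean trajectory stays in $K$; it is the maximal admissible set of [9].

By (4), $g$ and $\gamma$ are Lipschitz, and there is $k_0$ such that $g_0(x\Psi^k)\le1/4$ for all $x\in\Delta$ and $k\ge k_0$. Also $g(x\Psi)\le g(x)$, and $g=\max(g_0,\gamma)$ on $K$.

**Guarded index policy.** At time $t$:

1. Set the threshold to $1/2$ if step $t-1$ was a recovery step. Otherwise, including at $t=0$, set it to $1$.
2. If $\gamma(X_t)$ is at most the threshold, apply Subroutine 1 to all arms (an *index step*).
3. Otherwise apply Subroutine 2 to all arms (a *recovery step*).

The test checks $2k_0$ linear inequalities in $\phi(X_t)$. The idea is that a positive loss always lies between $c/N$ and $C$. On the exponential scale, only the frequency of losses matters, so the policy should intervene as late as possible.

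## 4 Main results

### 4.1 The optimal exponent

A *path* consists of points $x_0,\dots,x_T\in\Delta$ and flows $z_t(s,a,s')\ge0$ such that $\sum_{s'}z_t(\cdot,\cdot,s')=y(x_t)$ and $\sum_{s,a}z_t(s,a,\cdot)=x_{t+1}$. Its *cost* is
$$\sum_{t<T}\mathrm{KL}\big(z_t\,\|\,y(x_t)\otimes P\big).$$
The path is *confined* if $x_0,\dots,x_{T-1}\in K$. By (3), confined paths of a given length form a convex set, on which the cost is convex.

Let $V(x)$ be the infimum of the costs of paths from $\mu$ to $x$. With $\inf\emptyset=\infty$, define
$$I^*=\inf_{x\in\Delta\setminus K}V(x),\qquad J^*=\inf_{x\in\Delta:\ \gamma(x)\ge1}V(x).\tag{5}$$
Stopping at the first exit from $K$ shows that confined paths suffice for $I^*$.

By Pinsker's inequality, a step of cost $A_t$ has displacement $w_t=x_{t+1}-\phi(x_t)$ with $\|w_t\|\le\sqrt{2A_t}$. A confined path from $\mu$ has $x_T-\mu=\sum_tw_t\Psi^{T-1-t}$. Cauchy–Schwarz and (4) therefore give
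$$I^*\ \ge\ \min_{j\in\{+,-\}}\frac{2(b_j-\mu\ell_j)^2}{\sum_{k\ge0}\mathrm{sp}(\Psi^k\ell_j)^2}\ >\ 0.$$

**Theorem 1.** *The guarded index policy $\pi$ satisfies $R^{\rm rel}-R(\pi)\le Ce^{-I^*N}$. If $I^*=\infty$, then $R(\pi)=R^{\rm rel}$ for all large $N$.*

**Theorem 2.** *If the LP solution is unique, then*
$$\lim_{N\to\infty}-\frac1N\log\big(R^{\rm rel}-R_N^*\big)=I^*.$$

Some condition is needed in Theorem 2, since constant rewards make the gap zero.

### 4.2 The true optimality gap and sharp asymptotics

**Definition 1.** An instance satisfying Assumptions 1 and 2 is *regular* if $d\ge2$, all entries of $P$ are positive, and the LP indices are distinct.

Regularity is generic within the assumptions. In particular, the index of a non-neutral state can be moved on its own by changing the reward of its unused action.

**Theorem 3.** *For a regular instance, $I^*<J^*\le\infty$. The guarded index policy satisfies*
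$$R_N^*-R(\pi)=O(e^{-JN})\qquad\text{for every }J<J^*.$$
*If $J^*=\infty$, it is exactly optimal for all large $N$.*

The next theorem reduces the computation of $I^*$ to at most two scalar problems. For $\theta\in\mathbb R^{\mathbb S}$, define
$$F(\theta)(s)=\log\big(P_{s,a_s}e^\theta\big)-(a_s-\alpha)\log\frac{P_{\tilde s,1}e^\theta}{P_{\tilde s,0}e^\theta}.$$
Let $\Theta$ be the set of $\theta$ whose iterates $F^k(\theta)$ converge to a constant vector, and denote that vector by $\Lambda(\theta)\mathbf 1$. For each $j\in\{+,-\}$ with $S^j\ne\emptyset$, put
$$I_j=\sup\{\lambda b_j-\Lambda(\lambda\ell_j):\ \lambda\ge0,\ \lambda\ell_j\in\Theta\},\qquad \kappa_j=\min_{s\in S^j}|\iota(s)|.$$

**Theorem 4.** *For a regular instance, $I^*=\min_jI_j$. If $I_j=I^*$, the supremum is attained. Any maximizer $\lambda_j$ is positive, and so is the second derivative $\sigma_j^2$ of $\lambda\mapsto\Lambda(\lambda\ell_j)$ at $\lambda_j$. Both $R^{\rm rel}-R_N^*$ and $R^{\rm rel}-R(\pi)$ equal*
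$$\big(c^*+O(1/N)\big)N^{-3/2}e^{-I^*N},\qquad c^*=\sum_{j:\,I_j=I^*}\frac{\kappa_j}{4\sqrt{2\pi}\,\sigma_j\sinh^2(\lambda_j/2)}.$$

### 4.3 Comparison with earlier policies

**Corollary 1.** *Let $\pi'$ be a priority policy that ranks $S^+$ above $\tilde s$ and $\tilde s$ above $S^-$. Suppose the iterates of its mean map converge to $\mu$ uniformly on $\Delta$ (UGAP). If the LP solution is unique, then $-\frac1N\log(R^{\rm rel}-R(\pi'))\to I^*$.*

When it is defined, the Whittle index policy is an LP-priority policy [7]. So Corollary 1 answers the question in [6] when the LP solution is unique and $\mu$ has full support.

**Proposition 1.** *For every $\epsilon>0$ there is a regular instance with $I^*=\frac12\log\frac43$ on which the guarded index policy is exactly optimal, while every implementation of the two-set policy of [13] has optimality gap at least $e^{-\epsilon N}$ for large $N$.*

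## 5 Analysis of the guarded index policy (Proof of Theorem 1)

Call a step *free* if it is an index step and $X_t\in K$. By construction, step $t$ is free if $g(X_t)\le1/2$. It is also free if $g(X_t)\le1$ and step $t-1$ was an index step.

Let $B_\eta=\{x\in\Delta:\|x-\mu\|\le\eta\}$. We always take $\eta$ small enough that $g\le1/2$ on $B_\eta$.

### 5.1 Key lemmas and proof of the theorem

**Lemma 3 (Small noise).** *For $\epsilon\in(0,1)$ and $\eta>0$, there are $\zeta>0$ and $T$ with the following property. If $x_0,\dots,x_n\in\Delta$, $\gamma(x_0)\le1-\epsilon$ and $\|x_{t+1}-\phi(x_t)\|\le\zeta$ for all $t<n$, then $g(x_t)\le1-\epsilon/2$ for $t\ge1$ and $x_t\in B_\eta$ for $t\ge T$.*

*Consequently, suppose step 0 is an index step with $\gamma(X_0)\le1-\epsilon$. With probability at least $1-Cne^{-cN}$, steps $1,\dots,n$ are free and $X_t\in B_\eta$ for $T\le t\le n$.*

**Lemma 4 (Return).** *For $\eta>0$ there is $T$ such that, after any history, $X_t$ visits $B_\eta$ within $T$ steps with probability at least $1-Ce^{-cN}$.*

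**Lemma 5 (Regeneration).** *There is a set $G_N\subseteq\{g\le1/2\}$ with the following properties.*

*(a) After any history, the expected number of non-free steps before $X_t$ visits $G_N$ is at most $C$.*

*(b) If $X_0\in G_N$, the first non-free step $\tau$ satisfies $\mathbb P[\tau=t]\le Ce^{-I^*N}$ for every $t$.*

*Proof of Theorem 1.* With $C$ from Lemma 5, take $n=\lfloor e^{I^*N}/(2C)\rfloor$, or any $n$ if $I^*=\infty$. Starting in $G_N$, the first $n$ steps are all free with probability at least $1/2$.

Let $A$ be the largest expected number of non-free steps among $n$ consecutive steps, over all starting conditions. Apply the strong Markov property at the first visit to $G_N$ and at the next non-free step. This gives $A\le C+A/2$. Hence the long-run expected fraction $p$ of non-free steps is at most $2C/n$, and so
$$p\le Ce^{-I^*N}.\tag{6}$$

Let $\bar x$ and $\bar y$ be the long-run averages of $\mathbb EX_t$ and $\mathbb EY_t$. They exist because the policy induces a finite Markov chain, and they satisfy $\bar x=\bar yP$. If $y^\circ$ denotes the linear map in (3), then $\bar y=y^\circ(\bar x)+O(p)$. Thus $(\bar x-\mu)(I-\Psi)=O(p)$. By (4), $\bar x-\mu=O(p)$, so $\bar y-y^*=O(p)$ and $R^{\rm rel}-R(\pi)=O(p)$. ∎

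### 5.2 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Put $w_t=x_{t+1}-\phi(x_t)$. As long as $x_1,\dots,x_{t-1}\in K$,
$$x_t=\phi(x_0)\Psi^{t-1}+\sum_{i<t}w_i\Psi^{t-1-i}.$$
By (4), the sum has norm at most $C\zeta$. Hence $g(x_t)\le1-\epsilon+C\zeta$ and $\|x_t-\mu\|\le C\rho^t+C\zeta$. For small $\zeta$, the first bound gives $x_t\in K$ and continues the induction. The probabilistic statement follows from (1) and a union bound. ∎

*Proof of Lemma 4.* If $\gamma(x)\le1$, then $\phi^k(x)=\phi(x)\Psi^{k-1}$ for all $k\ge1$. By (4) and Lemma 2, we can choose $T_1$ so that $\phi^{T_1}(x)\in B_{\eta/2}$ whenever $\gamma(x)\le1$, and $\phi_{\rm rec}^{T_1}(x)\in B_{\eta/2}$ for all $x$.

Suppose the next $3T_1$ noise terms have norm at most $\zeta$. This has probability at least $1-Ce^{-cN}$. Both mean maps are uniformly continuous, and rounding errors are $O(1/N)$. So for small $\zeta$, any $T_1$ consecutive steps of the same type end in $B_\eta$.

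An index step that follows a recovery step has $\gamma\le1/2$. By Lemma 3, all later steps in the window are then index steps. The window therefore consists of at most three runs of steps of one type, and one run has length at least $T_1$. ∎

### 5.3 Proof of Lemma 5

Since $P$ may have zero entries, the noise need not reach every direction. Let $W_0\subseteq H$ be spanned by the vectors $e_{s'}-e_{s''}$, where $s'$ and $s''$ lie in the support of a common $P_{s,a}$ with $(s,a)\in\Gamma$. Let $W=\sum_{k<d}W_0\Psi^k$, the smallest $\Psi$-invariant subspace containing $W_0$.

**Lemma 6.** *(a) Every $x\in\mu+W$ close enough to $\mu$ satisfies $V(x)\le C\|x-\mu\|^2$.*

*(b) A confined path of $d$ steps and finite cost, starting with no mass on $S^\emptyset$, ends in $\mu+W$.*

*Proof.* (a) Write $x-\mu=\sum_{t<d}w_t\Psi^{d-1-t}$ with $w_t\in W_0$ and $\|w_t\|\le C\|x-\mu\|$. Set $x_0=\mu$ and $x_{t+1}=x_t\Psi+w_t$. These points lie in $\mu+H$ and near $\mu$, so $x_t\in K$ and $y(x_t)\ge y^*/2$.

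By the definition of $W_0$, we can realize $w_t$ by changing $y(x_t)\otimes P$ on its support by $O(\|w_t\|)$, while preserving its state-action marginal. Relative entropy is at most the $\chi^2$ divergence, so this costs $O(\|w_t\|^2)$.

(b) Along such a path, every $y(x_t)$ is supported on $\Gamma$, and $x_{t+1}-x_t\Psi\in W_0$. It thus suffices to show that $\Psi$ is nilpotent on $H/W$. For $v\in H$,
$$v\Psi=\sum_sv(s)\big[P_{s,a_s}-a_s(P_{\tilde s,1}-P_{\tilde s,0})\big].$$
Replace each $P_{s,a}$ here by a point mass in its support. This gives a map $B:H\to H$ that preserves integer vectors and satisfies $vB-v\Psi\in W_0$.

So $W$ is also the smallest $B$-invariant subspace containing $W_0$, and it is spanned by integer vectors. The integer vectors of $H$ therefore project to a full-rank lattice in $H/W$, which $\Psi$ preserves. Hence the characteristic polynomial of $\Psi$ on $H/W$ is monic with integer coefficients. If it had nonzero roots, their product would be a nonzero integer of modulus less than 1, by (4). So all its roots are zero. ∎

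*Proof of Lemma 5.* Let $G_N=\{x\in\mu+W:\|x-\mu\|\le L/\sqrt N\}$ for a large constant $L$.

(a) Run for at most $T$ steps to reach $B_\eta$, as in Lemma 4. Relabel that time as 0, and run $n=N+d$ further steps. By Lemmas 3 and 4, with probability at least $1-CNe^{-cN}$ we reach $B_\eta$ and all the further steps are free. On that event,
$$X_n-\mu=(X_0-\mu)\Psi^n+\sum_{t<n}\xi_t\Psi^{n-1-t}.$$
The right side has expected norm at most $C/\sqrt N$, by (1) and (4). For large $L$, its norm is at most $L/\sqrt N$ with probability at least $3/4$.

During free steps no arm enters $S^\emptyset$, and arms in $S^\emptyset$ use the actions $a_s$. So, except with probability $CNe^{-cN}$, this set holds no arms at time $N$. Lemma 6(b), applied to the empirical flows, then gives $X_n\in\mu+W$.

Each such attempt therefore reaches $G_N$ with probability at least $1/2$, and contains at most $T+1$ non-free steps in expectation. Repeating it proves (a).

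(b) At time $\tau$ we have $g(X_\tau)>1$, so $X_\tau$ lies in one of $2k_0$ fixed half-spaces on which $g>1$. Let $\mathcal A$ be the event that $\tau=t$ and $X_t$ lies in a given one of them. Assume $\mathbb P[\mathcal A]>0$, and put $\mathbb Q=\mathbb P[\,\cdot\mid\mathcal A]$. Let $Z_i(s,a,s')$ be the fraction of arms making the transition $(s,a,s')$ at step $i$. Following [3],
$$-\log\mathbb P[\mathcal A]=\mathrm{KL}(\mathbb Q\|\mathbb P)\ \ge\ N\sum_{i<t}\mathrm{KL}\big(\mathbb E_{\mathbb Q}Z_i\,\|\,\mathbb E_{\mathbb Q}Y_i\otimes P\big).\tag{7}$$
To obtain the inequality, first apply the chain rule over time. Then bound the divergence from each product transition law below by the sum of the divergences of the arms' marginals. Finally, average over arms and histories using joint convexity.

Under $\mathbb Q$, steps $0,\dots,t-1$ are free. Since $K$ is convex and $y(\cdot)$ is linear on it, the means $\mathbb E_{\mathbb Q}X_i$ and $\mathbb E_{\mathbb Q}Z_i$ form a confined path. Its cost is the sum in (7).

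Its endpoint lies in the chosen half-space, so zero-cost steps continue it until it leaves $K$. By Lemma 6(a), $V(X_0)\le CL^2/N$. The sum in (7) is therefore at least $I^*-CL^2/N$. A union bound over the half-spaces finishes the proof. ∎

## 6 Proof of the lower bound (Theorem 2)

By Theorem 1, it suffices to bound $R^{\rm rel}-R_N^*$ from below when $I^*<\infty$. Fix $\epsilon>0$ and a confined path from $\mu$ to $x_T\notin K$ of cost at most $I^*+\epsilon$. Define
$$Q_t(s,a,\cdot)=\frac{z_t(s,a,\cdot)}{y(x_t)(s,a)},$$
using $P_{s,a}$ when the denominator is zero. Each row has finite divergence from $P_{s,a}$. Put $Q_t=P$ for $t<0$.

Consider any policy and any history, and label the present time $-T_0$. Let $\tau$ be the first time from now on at which $Y_t$ is not supported on $\Gamma$. For $t<\tau$, the budget constraint forces $X_t\in K$ and $Y_t=y(X_t)$. Let $\mathbb Q$ be the law up to time $T$ when the policy is unchanged but transitions at times $t<\tau$ use $Q_t$.

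Under $\mathbb Q$, all $T_0+T$ deviations from the conditional means have norm at most $N^{-1/4}$ with probability $1-o(1)$. Fix $\eta>0$. By (4) and the Lipschitz continuity of the $T$ modified mean maps, we can choose $T_0$ so that on this event
$$\|X_t-x_t\|\le\eta\qquad\text{for }0\le t\le\min(\tau,T).$$
For small $\eta$, every point within $\eta$ of $x_T$ is outside $K$. Hence $\mathbb Q[\tau\le T]=1-o(1)$. For small $\eta$, the chain rule also gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=N\sum_{t=0}^{T-1}\mathbb E_{\mathbb Q}\Big[\mathbb 1\{t<\tau\}\sum_{s,a}Y_t(s,a)\,\mathrm{KL}\big(Q_t(s,a,\cdot)\|P_{s,a}\big)\Big]\le N(I^*+2\epsilon).$$

By data processing, $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q[\mathcal A]\log(1/\mathbb P[\mathcal A])-\log2$ for any event $\mathcal A$. Thus $\mathbb P[\tau\le T]\ge e^{-N(I^*+3\epsilon)}$, uniformly over policies and histories.

Since $\delta>0$ outside $\Gamma$, the loss at time $\tau$ is at least $c/N$. Every block of $T_0+T+1$ steps therefore has expected loss at least $(c/N)e^{-N(I^*+3\epsilon)}$. Apply (2) and let $\epsilon\downarrow0$. ∎

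*Proof of Corollary 1.* Regard every step of $\pi'$ as an index step, and let $\phi$ be its mean map. This changes nothing on $K$, so $I^*$ is unchanged. Lemma 4 now follows from UGAP, continuity and (1). The rest of Section 5 applies as written, and Theorem 2 supplies the matching bound. ∎

## 7 The true optimality gap (Proof of Theorem 3)

In Sections 7 and 8 the instance is regular. Then $S^\emptyset=\emptyset$, free steps have zero loss, and Subroutine 1 orders all states by decreasing index. Let $\omega>0$ be the smallest difference between two indices. Since $\iota(\tilde s)=0$, we have $\delta\ge\omega$ outside $\Gamma$.

The pair consisting of $X_t$ and the type of step $t$ is a finite Markov chain. By *steady state* we mean its two-sided stationary version with the Cesàro limit law. Call a step *$\epsilon$-safe* if it is an index step with $\gamma(X_t)\le1-\epsilon$.

### 7.1 Key lemmas and proof of the theorem

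Let $V_K(x)$ be the infimum of the costs of confined paths from $\mu$ to $x$.

**Lemma 7.** *(a) $V$ and $V_K$ are finite and continuous on $\Delta$, $V_K$ is convex, and $I^*<\infty$.*

*(b) If $V_K(x)\le I^*$, then $\gamma(x)<1$. If $V_K(x)<I^*$, then $g(x)<1$.*

*(c) $J^*>I^*$.*

**Lemma 8.** *For every $J<J^*$ there is $\epsilon>0$ such that, in steady state, step 0 fails to be $\epsilon$-safe with probability $O(e^{-JN})$.*

The MDP on count vectors has strictly positive transition probabilities, so its average-cost optimality equation has a solution [16, Section 8.4]. Write $\bar\delta_N=R^{\rm rel}-R_N^*$ and $\mathsf P_yh=\mathbb E[h(X_{t+1})\mid Y_t=y]$. By (2), the equation reads
$$\bar\delta_N+h(x)=\min_y\{\langle\delta,y\rangle+\mathsf P_yh\},\tag{8}$$
where $y$ ranges over the allocations feasible at $x$ with $N$ arms. Normalize $\min h=0$.

**Lemma 9 (Exact optimality).** *We have $h\le C$. For each $\epsilon>0$ and all large $N$, $y(x)$ attains the minimum in (8) at every count vector $x$ with $\gamma(x)\le1-\epsilon$.*

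*Proof of Theorem 3.* In steady state,
$$R_N^*-R(\pi)=\mathbb E\big[\langle\delta,Y_0\rangle+\mathsf P_{Y_0}h-h(X_0)-\bar\delta_N\big].$$
By Lemma 9, the integrand is bounded and vanishes on $\epsilon$-safe steps. Now apply Lemmas 7(c) and 8.

If $J^*=\infty$, finiteness of $V$ implies $\max_\Delta\gamma<1$. Then every step is $\epsilon$-safe for some fixed $\epsilon$, and the gap is zero. ∎

### 7.2 Proofs of the key lemmas

*Proof of Lemma 7.* (a) Since $P>0$, every point can be reached from $\mu$ in one step at finite cost. As $d\ge2$, some point lies outside $K$, so $I^*<\infty$.

The cost of one step is uniformly continuous in its flow. We can move the endpoint of a path from $x$ to $x'$ by redirecting mass $\|x-x'\|/2$ in its last flow. This proves continuity. For convexity, pad two confined paths with zero-cost steps at $\mu$ to equalize their lengths, and average them.

(b) We have $V_K\ge I^*$ outside $K$. By continuity, this also holds where $g_0=1$. Thus
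$$V_K(x)<I^*\quad\Longrightarrow\quad g_0(x)<1.\tag{9}$$
Suppose $V_K(x)\le I^*$, and put $x_\epsilon=x-\epsilon(x-\mu)$. Convexity gives $V_K(x_\epsilon)\le(1-\epsilon)I^*$. So $x_\epsilon\in K$, and in the limit $x\in K$.

From $x_\epsilon$, take one step with the transition rows $P_{s,a}+\epsilon(x-\mu)\Psi$, which are distributions for small $\epsilon$. This step ends at $x\Psi$ and costs $O(\epsilon^2)$. Hence, for small $\epsilon$,
$$V_K(x\Psi)\le(1-\epsilon)I^*+C\epsilon^2<I^*.$$
By induction and (9), $g_0(x\Psi^k)<1$ for all $k\ge1$. These values tend to zero, so $\gamma(x)<1$. The second claim follows from this and (9).

(c) By (b) and compactness, there are $\epsilon,\vartheta>0$ such that $\gamma\le1-\epsilon$ on $\{V_K\le I^*+\vartheta\}$. Decrease $\vartheta$ so that $\sqrt{2\vartheta}$ is at most the $\zeta$ of Lemma 3.

Consider any path from $\mu$ of cost at most $I^*+\vartheta$. If it is confined, its endpoint has $\gamma\le1-\epsilon$. Otherwise, its first point outside $K$ has $\gamma\le1-\epsilon$, and at least $I^*$ has been spent by then. Each later displacement has norm at most $\sqrt{2\vartheta}$, so Lemma 3 gives $\gamma<1$ at the endpoint. Therefore $J^*\ge I^*+\vartheta$. ∎

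*Proof of Lemma 8.* Choose $\vartheta>0$ with $J+2\vartheta<J^*$. By continuity and compactness, there are $\epsilon,\eta>0$ such that $V\ge J+2\vartheta$ on $\{\gamma\ge1-\epsilon\}$ and $V\le\vartheta$ on $B_\eta$. Applying Lemma 4 a fixed number of times gives $T$ such that $B_\eta$ is missed throughout $[-T,0]$ with probability $O(e^{-JN})$.

Suppose $X_t\in B_\eta$ for some $t\in[-T,0]$ and step 0 is not $\epsilon$-safe. Then there is a first $t'\in[t,0]$ with $\gamma(X_{t'})>1-\epsilon$, and steps $t,\dots,t'-1$ are index steps. Their empirical flows form a path of cost at least $J+\vartheta$.

The method of types [4, Section 2.1] gives $\mathbb P[Z_i=z\mid\mathcal F_i]\le e^{-N\,\mathrm{KL}(z\|Y_i\otimes P)}$. There are only polynomially many empirical paths of length at most $T$. A union bound completes the proof. ∎

*Proof of Lemma 9.* By Theorem 1, $0\le\bar\delta_N\le Ce^{-I^*N}$. In particular, (8) implies
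$$h(x)\le\langle\delta,y\rangle+\mathsf P_yh\qquad\text{for every feasible }y.\tag{10}$$

*Step 1: $h$ is exponentially small near $\mu$.* Start at a point $x_0$ with $h(x_0)=0$. Suppose $h(x_k)\le(2^{k+1}-2)\bar\delta_N$, where $k$ is bounded independently of $N$. A minimizer in (8) at $x_k$ then has loss less than $\omega/N$, so it is supported on $\Gamma$. Therefore $x_k\in K$, the minimizer is $y(x_k)$, and
$$\mathsf P_{y(x_k)}h\le(2^{k+1}-1)\bar\delta_N.$$
By (1), the next state is within $2\sqrt{d/N}$ of $x_k\Psi$ with probability at least $1/2$. So some such state $x_{k+1}$ has $h(x_{k+1})\le(2^{k+2}-2)\bar\delta_N$. By (4), this construction reaches $x_k\in B_\eta$ for some $k$ depending only on $\eta$.

Let $x$ be any count vector in $B_\eta$. We can label the arms so that $y(x)$ and $y(x_k)$ assign different state-action pairs to at most $C\eta N$ of them, with $C$ independent of $\eta$. The likelihood ratio of the two next-state laws is then at most $p_{\min}^{-C\eta N}$, where $p_{\min}$ is the smallest entry of $P$. Since $h\ge0$, (10) gives
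$$h(x)\le\mathsf P_{y(x)}h\le p_{\min}^{-C\eta N}\,2^{k+1}\bar\delta_N.$$
Fix $\eta$ small enough that the right side is $O(e^{-I^*N/2})$.

*Step 2: $h$ is bounded.* Iterate (10) along the guarded index policy until it hits $B_\eta$. The expected hitting time is bounded by Lemma 4, so $h\le C$.

*Step 3: the index action is optimal.* Suppose $\gamma(x)\le1-\epsilon$. Take an index step at $x$ and then follow the policy. By Lemma 3, except with probability $Ce^{-cN}$, it reaches $B_\eta$ in a fixed number of steps with no further loss. Hence (10) and Steps 1 and 2 give $\mathsf P_{y(x)}h\le Ce^{-cN}$.

Any other feasible $y$ can be improved by exchanging the actions of two arms, which shows $\langle\delta,y\rangle\ge\langle\delta,y(x)\rangle+\omega/N$. Since $\mathsf P_yh\ge0$ and $Ce^{-cN}<\omega/N$, the minimizer is $y(x)$. ∎

## 8 Sharp asymptotics (Proof of Theorem 4)

By independence and (3), on a free step we have the exact identity
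$$\mathbb E\big[e^{NX_{t+1}\theta}\mid\mathcal F_t\big]=e^{NX_tF(\theta)}.\tag{11}$$
It also holds for complex $\theta$ near any real point. We iterate it, as one iterates generating functions of branching processes, along a cheapest path to the boundary of $K$.

### 8.1 The cheapest exit path

**Lemma 10.** *Uniformly on a complex neighborhood of 0, $\|F^k(\theta)\|\le C\|\theta\|$ and $F^k(\theta)=\Lambda(\theta)\mathbf 1+O(e^{-ck})$. The set $\Theta$ is open, and $\Lambda$ extends holomorphically near each of its points. Moreover, $\Lambda\circ F=\Lambda$ and $\nabla\Lambda(0)=\mu$.*

*Proof.* The map $F$ is holomorphic near real points and commutes with adding constants. It fixes 0, where its derivative is $\Psi$. With $\hat\theta=\theta-(\mu\theta)\mathbf 1$,
$$F(\theta)=(\mu\theta)\mathbf 1+\Psi\hat\theta+O(\|\hat\theta\|^2).$$
By (4), $\Psi$ is a strict contraction on $\{\theta:\mu\theta=0\}$ in a suitable norm. For small $\theta$, the centered part of the iterates therefore decays geometrically. Their $\mu$-mean changes at each step by at most a constant times the square of the centered part.

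This gives the two estimates and $\Lambda(\theta)=\mu\theta+O(\|\theta\|^2)$. Uniform convergence gives holomorphy near 0. Any point of $\Theta$ enters this neighborhood, up to an additive constant, after finitely many iterations. The remaining claims follow. ∎

Fix $j$ with $S^j\ne\emptyset$, and write $\ell=\ell_j$. Define
$$v_j(b)=\min\{V_K(x):x\in\Delta,\ x\ell=b\}.$$
This function is finite and convex on $[0,1]$, and it vanishes at $\mu\ell$. So it is continuous and nondecreasing on $[\mu\ell,1)$, and $I^*=\min_jv_j(b_j)$.

Let $b_j'\in(\mu\ell,b_j]$ be the point where $v_j(b_j')=I^*$. Let $\lambda$ be any subgradient of $v_j$ there; necessarily $\lambda>0$. Let $x^0$ attain $v_j(b_j')$, and put $\theta^k=F^k(\lambda\ell)$.

**Lemma 11.** *For all $\theta\in\Theta$ and $x\in\Delta$, we have $\Lambda(\theta)\ge x\theta-V_K(x)$. Moreover, $\theta^0\in\Theta$,*
$$\lambda b_j'-\Lambda(\theta^0)=I^*,\qquad \nabla\Lambda(\theta^0)=x^0,$$
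*and $x^0$ has positive entries. For $k\ge1$, the points $x^k=\nabla\Lambda(\theta^k)$ lie in $\Delta$ and satisfy $g(x^k)<1$. They converge to $\mu$.*

*Proof.* Splitting off the last step of a path gives
$$V_K(x)=\min\big\{V_K(x')+\mathrm{KL}(z\,\|\,y(x')\otimes P)\big\},\tag{12}$$
where the minimum is over $x'\in K$ and flows $z$ from $x'$ to $x$. It is attained by compactness.

Let $V_K^*(\theta)=\max_{x\in\Delta}\{x\theta-V_K(x)\}$. Substitute (12) and maximize over $z$ using the Gibbs variational formula. The unique maximizer is $y(x')\otimes P^\theta$, where $P^\theta(s,a,s')\propto P(s,a,s')e^{\theta(s')}$. By (3),
$$V_K^*(\theta)=\max_{x'\in K}\{x'F(\theta)-V_K(x')\}\le V_K^*(F(\theta)).\tag{13}$$
Also $\min\theta\le V_K^*(\theta)\le\max\theta$. Iterating (13) gives $V_K^*\le\Lambda$ on $\Theta$, which is the first claim.

By the choice of $\lambda$, the point $x^0$ attains $V_K^*(\theta^0)$. Suppose $x^k$ attains $V_K^*(\theta^k)$, and let $x^{k+1}$ be a minimizing predecessor of $x^k$ in (12). Then $x^{k+1}$ attains the maximum in (13), and the connecting flow is $y(x^{k+1})\otimes P^{\theta^k}$. In particular, $x^0$ has positive entries.

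Because $\theta^0$ is not constant and $P>0$, the step into $x^0$ has positive cost. Thus $V_K(x^{k+1})\le V_K(x^1)<I^*$, and Lemma 7(b) gives $g(x^{k+1})<1$. The two constraints defining $K$ are therefore slack at $x^{k+1}$. By concavity, $x^{k+1}$ attains $V_K^*(\theta^{k+1})$ and (13) is an equality. This continues the induction.

The step costs sum to at most $I^*$, so they tend to zero. Since $P>0$, this forces $\mathrm{sp}(\theta^k)\to0$. As $V_K^*(\theta^k)$ is constant in $k$, we get $\theta^k\to V_K^*(\theta^0)\mathbf 1$. Hence $\theta^0\in\Theta$ and
$$\Lambda(\theta^k)=V_K^*(\theta^k)=\lambda b_j'-I^*.$$
The affine function $\theta\mapsto x^k\theta-V_K(x^k)$ lies below $\Lambda$ and touches it at $\theta^k$. Therefore $x^k=\nabla\Lambda(\theta^k)$, which tends to $\mu$. ∎

Lemma 11 gives
$$I^*+\lambda(b_j-b_j')\le I_j\le v_j(b_j).$$
Thus $I^*=\min_jI_j$, and $I_j=I^*$ exactly when $b_j'=b_j$. In that case $\lambda$ attains the supremum. Conversely, the first claim of the lemma shows that any maximizer $\lambda_j$ is a subgradient of $v_j$ at $b_j$. So we may take $\lambda=\lambda_j$.

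### 8.2 Generating functions in steady state

For a fixed $T$ and $0\le k\le T$, let $\mathcal E_k$ be the event that steps $-T,\dots,-k-1$ are free. Put $M_k(\theta)=\mathbb E[e^{NX_{-k}\theta};\mathcal E_k]$.

**Lemma 12.** *If $T$ is large enough, then for each $k\le T$,*
$$M_k(\theta)=e^{N\Lambda(\theta)}\big(1+O(e^{-cN})\big)\tag{14}$$
*uniformly on a complex neighborhood of $\theta^k$. Also, for each $\eta>0$ there is $c>0$ such that*
$$\mathbb E\big[e^{NX_{-k}\theta^k};\ \mathcal E_k,\ \|X_{-k}-x^k\|>\eta\big]\le Ce^{N(\Lambda(\theta^0)-c)}.\tag{15}$$

*Proof.* First, (14) implies (15). On the event in (15), some coordinate of $X_{-k}-x^k$ exceeds $\eta/d$ in absolute value. Perturb that coordinate of $\theta^k$ by $\pm\epsilon$ and apply Chernoff's bound. Since $\nabla\Lambda(\theta^k)=x^k$, the result is at most $C\exp\{N(\Lambda(\theta^0)-\epsilon\eta/d+C\epsilon^2)\}$. Take $\epsilon$ small.

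We prove (14) by downward induction. The function $M=M_T$ is the stationary generating function. By (6) and (11),
$$|M(\theta)-M(F(\theta))|\le Ce^{-I^*N}\big(e^{N\|\theta\|}+e^{N\|F(\theta)\|}\big).$$
For small complex $\theta$, sum this over the first $N$ iterates. Lemma 10 gives
$$M(\theta)=e^{N\Lambda(\theta)}\big(1+O(Ne^{-cN})\big)+O\big(Ne^{-I^*N+CN\|\theta\|}\big).$$
This proves (14) near 0, and hence near every real constant vector. Choose $T\ge1$ so large that $\theta^T$ lies in such a neighborhood and $g(x^T)<1/2$.

Now assume (14) for some $k\ge1$, and take $\eta$ small. On $\mathcal E_k$, step $-k$ is free whenever $\|X_{-k}-x^k\|\le\eta$. For $k=T$, this follows from $g(x^T)<1/2$. For $k<T$, it follows from $g(x^k)<1$ and the previous step being free. By (11),
$$M_{k-1}(\theta)=M_k(F(\theta))-\mathbb E\big[e^{NX_{-k}F(\theta)};\ \mathcal E_k\setminus\mathcal E_{k-1}\big].$$
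By (15), the last term has modulus at most $C\exp\{N(\Lambda(\theta^0)-c+\|F(\theta)-\theta^k\|)\}$. Since $\Lambda\circ F=\Lambda$, this gives (14) on a small enough neighborhood of $\theta^{k-1}$. ∎

### 8.3 Proof of the theorem

By (2), $R^{\rm rel}-R(\pi)=\mathbb E\langle\delta,Y_0\rangle$ in steady state. Call a term *negligible* if it is $O(e^{-(I^*+c)N})$ for some $c>0$.

*Step 1: reduction to isolated exits.* By Lemmas 7(c) and 8, there is $\epsilon>0$ such that a step fails to be $\epsilon$-safe with negligible probability. By (6), a step is non-free with probability $O(e^{-I^*N})$. If it is $\epsilon$-safe, Lemma 3 shows that the next $T$ steps are free except with conditional probability $Ce^{-cN}$.

Hence it is negligibly likely that step 0 and one of the preceding $T$ steps are both non-free. Recovery steps are also negligible, and the two constraints of $K$ cannot fail together. Up to negligible terms,
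$$R^{\rm rel}-R(\pi)=\sum_j\mathbb E\big[\langle\delta,y(X_0)\rangle;\ \mathcal E_0,\ X_0\ell_j>b_j\big],\tag{16}$$
where $T$ is large enough for Lemma 12 to hold for each $j$.

Fix $j$, and let $\Xi=N(X_0\ell-b_j)$, which is an integer. If $I_j>I^*$, then $b_j'<b_j$. The corresponding term in (16) is at most $Ce^{-N\lambda b_j}M_0(\lambda\ell)$, which is negligible by Lemmas 11 and 12.

Suppose instead that $I_j=I^*$. By (15), the event $\mathcal E_0\cap\{\Xi>0,\ \|X_0-x^0\|>\eta\}$ has negligible probability. Recall that $x^0$ has positive entries and $x^0\ell=b_j$. Near $x^0$, all $\Xi$ displaced arms therefore come from the state of $S^j$ with the smallest $|\iota|$. The term in (16) thus equals
$$\frac{\kappa_j}{N}\,\mathbb E[\Xi^+;\mathcal E_0]$$
up to a negligible error.

*Step 2: the expected overshoot.* We have $\sum_{n\ge1}ne^{-wn}=1/(4\sinh^2(w/2))$ for $\operatorname{Re}w>0$. Fourier inversion on $\mathbb Z$ therefore gives
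$$\mathbb E[\Xi^+;\mathcal E_0]=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\chi(u)\,du}{4\sinh^2((\lambda+iu)/2)},\qquad \chi(u)=\mathbb E\big[e^{(\lambda+iu)\Xi};\mathcal E_0\big].$$
For small $|u|$, (14) gives $\chi(u)=e^{N\varphi(u)}(1+O(e^{-cN}))$, where
$$\varphi(u)=\Lambda((\lambda+iu)\ell)-(\lambda+iu)b_j=-I^*-\tfrac12\sigma_j^2u^2+O(|u|^3).$$
The linear term vanishes because $\nabla\Lambda(\theta^0)\ell=b_j$.

The event $\mathcal E_0$ is $\mathcal F_{-1}$-measurable. Given $\mathcal F_{-1}$, the variable $NX_0\ell$ is a sum of $N$ independent Bernoulli variables with parameters in $[p_{\min},1-p_{\min}]$. Hence $|\chi(u)|\le e^{-cNu^2}\chi(0)$ for $|u|\le\pi$. This shows both that $\sigma_j^2>0$ and that the integral away from 0 is negligible.

Laplace's method now applies. The odd terms of relative order $N^{-1/2}$ integrate to zero, so
$$\mathbb E[\Xi^+;\mathcal E_0]=\frac{e^{-I^*N}}{4\sinh^2(\lambda/2)\,\sigma_j\sqrt{2\pi N}}\big(1+O(1/N)\big).$$
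Substituting into (16) proves the formula for $R^{\rm rel}-R(\pi)$. By Theorem 3, $R_N^*-R(\pi)$ is negligible, so the formula also holds for $R^{\rm rel}-R_N^*$. ∎

## 9 Conclusion

Under non-degeneracy and local stability, the guarded index policy attains the exponent $I^*$, which is optimal whenever the LP solution is unique. On regular instances we obtained the leading term of the relaxation gap, and showed that the policy's own optimality gap is exponentially smaller. We do not claim that $J^*$ is the exact exponent of that smaller gap. The prefactor for kernels with zero entries and the best exponent for non-unique LP solutions also remain open.

## Appendix A. The exponent of the two-set policy (Proof of Proposition 1)

**The instance.** Fix an integer $m>144$. Take $\mathbb S=\{1,\dots,2m\}\cup\{\tilde s\}$ and $\alpha=1/2$. Let $P_{s,a}=\mu$ for all $(s,a)$, where $\mu(\tilde s)=1/2$ and $\mu(s)=1/(4m)$ otherwise. Passive rewards are zero. Active rewards are distinct: positive for $s\le m$, zero at $\tilde s$, and negative for $s>m$.

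This instance is regular, with $\Phi=0$ and $\iota(s)=r(s,1)$. Actions do not affect transitions and $\gamma\equiv0$. So the guarded index policy always maximizes the immediate reward, and it is optimal. Here $\Lambda(\lambda\ell_\pm)=\log(\frac34+\frac14e^\lambda)$, and Theorem 4 gives $I^*=\frac12\log\frac43$.

**The two-set policy.** We use only the following properties of [13, Algorithm 1]. Write $|v|=v\mathbf 1$. Since $\Phi=0$, the weighted norm of [13] is Euclidean. A set of arms with scaled counts $v$ therefore has slack $\eta|v|-\|v-|v|\mu\|_2-O(1/N)$, where $\eta=\Theta(1)$.

- At each step, the policy chooses a set $D$ that is empty or has nonnegative slack.
- For a tolerance $\epsilon_N=O(1/N)$, no superset of $D$ with slack at least $\epsilon_N$ exceeds its mass by more than $\epsilon_N$.
- Half of $D$ is activated, up to rounding. The same is thus true of its complement.
- The radius $\eta$ is such that nonnegative slack implies $v/|v|\in K$.

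The point $\mu+\frac1{4m}(\ell_+-\ell_-)^\top$ lies on the face $x\ell_+=b_+$. So the last property forces $\eta\le(8m)^{-1/2}+o(1)$.

**A state with avoidable loss.** Put $q=4/\sqrt m<1/3$ and $x=(1-q)\mu+qe_1$. This point is in the interior of $K$, where the optimal loss is zero. Take count vectors $x_N\to x$. Pass to any subsequence along which $\eta$ and the counts of $D$ at $x_N$ converge, and call the limits $\eta$ and $v$.

Then $v\le x$ and $\|v-|v|\mu\|_2\le\eta|v|$. By maximality, no $v'\ne v$ with $v\le v'\le x$ satisfies the latter inequality strictly. In particular $v\ne0$, since otherwise a small multiple of $\mu$ would do so.

Let $s^\circ$ minimize $v$ over the non-neutral states. Suppose both $v(\tilde s)<(1-q)/2$ and $v(s^\circ)<(1-q)/(4m)$. Put $w=\frac12(e_{\tilde s}+e_{s^\circ})$ and $v'=v+\vartheta w$. For small $\vartheta>0$ we have $v'\le x$. The choice of $s^\circ$ gives $\langle v-|v|\mu,\,w-\mu\rangle\le0$, so for small $\vartheta$,
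$$\|v'-|v'|\mu\|_2^2\le\eta^2|v|^2+\vartheta^2<\eta^2|v'|^2.$$
This contradicts maximality.

Hence either $v(\tilde s)$ or $|v|-v(\tilde s)$ is at least $(1-q)/2$. Both are at most $|v|/2+\eta$, so $1-|v|\le q+2\eta$. The active mass outside $D$ is therefore at most $q/2+\eta$. The mass outside $D$ in state 1 is at least
$$x(1)-\mu(1)-\eta\ \ge\ \tfrac34q-\eta.$$
So in the limit, a mass of at least $q/4-2\eta\ge(1-2^{-1/2})/\sqrt m$ in state 1 is passive. The loss at $x_N$ is thus bounded below by a positive constant, whatever set $D$ is chosen.

**Its probability.** Under any policy and at every $t\ge1$, the method of types gives $\mathbb P[X_t=x_N]=e^{-N\,\mathrm{KL}(x\|\mu)+o(N)}$. By convexity, $\mathrm{KL}(x\|\mu)\le q\log(4m)$. The optimality gap of the two-set policy is therefore at least
$$\exp\Big(-\frac{4\log(4m)}{\sqrt m}\,N-o(N)\Big).$$
Taking $m$ large proves the proposition. ∎
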